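# How Much Can Bounded-Norm Exponential Family Attention Gain over Linear Factor Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential family attention (EFA) predicts each observation from all the others using a transformer. It was proposed as a more expressive alternative to linear latent factor models. We determine how far this expressiveness can reduce the leave-one-out squared loss. The data are bounded measurements at $I$ fixed sites, with an arbitrary joint law. The depth of the network is fixed, and its norms and Lipschitz constants are bounded by a sufficiently large constant. With unrestricted width and heads, the largest possible gain over the best factor model has exact order $1/\sqrt{\log I}$. For fixed-width networks with ReLU feed-forward layers and well-spaced sites in $[0,1]^d$, the exact order is $I^{-3/(d+3)}$ for $d\le2$, $I^{-1/2}\log I$ for $d=3$, and $I^{-2/(d+1)}$ for $d\ge4$. One attention layer attains each rate. For non-Gaussian one-parameter families with predicted means in a compact interval, a constant gain over canonical-link factor models is possible. It disappears as $I\to\infty$ when the factor model predicts the mean instead.

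## 1 Introduction

A linear latent factor model (FM) predicts an observation by a weighted sum of the remaining ones, with weights given by inner products of embeddings (Rudolph et al., 2016). Wibisono and Wang (2025) replace this sum by self-attention and call the result exponential family attention (EFA). Their Proposition 2 realizes the Gaussian FM as an EFA with linear attention. They argue that nonlinear interactions make EFA the better model, and they report a much smaller error on temperatures in 44 cities.

How far can their inclusion be strengthened to a separation in loss? Attention certainly computes functions that are far from linear. We show that, when norms and depth stay bounded, this yields only a vanishing reduction in squared loss as the number of sites grows, whatever the distribution of the bounded data.

**Sharp rates.** The table gives the largest possible gain of such an EFA over the best FM on $I$ fixed sites. Each entry comes from a lower bound on the loss of every EFA, together with a matching example.

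| Networks of fixed depth and norm | Sites | Largest gain |
|---|---|---|
| Any width, Lipschitz tokenwise maps | Arbitrary | $\Theta(1/\sqrt{\log I})$ |
| Fixed width, ReLU tokenwise maps | Well spaced, $d=1,2$ | $\Theta(I^{-3/(d+3)})$ |
| Fixed width, ReLU tokenwise maps | Well spaced, $d=3$ | $\Theta(I^{-1/2}\log I)$ |
| Fixed width, ReLU tokenwise maps | Well spaced, $d\ge4$ | $\Theta(I^{-2/(d+1)})$ |

**Ingredients.** There are three. (1) The vector of all $I$ predictions of an EFA stays near a linear space of small dimension, although the network chooses a point in that space nonlinearly. (2) Least squares chooses a point at least as good. Deleting the diagonal of its hat matrix costs little and produces exactly an FM. (3) In our examples, the magnitudes of some series carry a message about the other series. Attention can read this message, but all the series are uncorrelated.

**This work.** Section 2 defines the models. Sections 3 and 4 give the rates, and Section 5 treats other exponential families. To our knowledge, these are the first sharp comparisons of deep softmax attention with linear prediction over all bounded data distributions. Appendix A discusses earlier work, and Appendices B to G contain the proofs.

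## 2 EFA and latent factor models

In this section, we describe the prediction problem (Section 2.1) and the networks (Section 2.2). The setting is the spatiotemporal one in Section 3.2 of Wibisono and Wang (2025), with the bounded responses of their Assumption 5.

### 2.1 Data, loss, and factor models

There are $I\ge2$ sites with distinct, fixed attributes $\tau_1,\dots,\tau_I$. A data point is a vector $y\in[-1,1]^I$. A *predictor* is a map $f=(f_1,\dots,f_I)$ in which $f_i(y)$ does not depend on $y_i$. Its loss, and its risk under a law $\mu$, are
$$\ell(f;y):=\frac1I\sum_{i=1}^I\big(y_i-f_i(y)\big)^2,\qquad \mathcal R_\mu(f):=\mathbb E_{y\sim\mu}\,\ell(f;y).$$
Up to constants, this is the negative Gaussian pseudo log-likelihood.

An FM of rank $r$ predicts $g_i(y)=\boldsymbol h(\tau_i)^\top\sum_{j\ne i}\boldsymbol h(\tau_j)y_j$, where the embeddings $\boldsymbol h(\tau_i)\in\mathbb R^r$ are arbitrary. Equivalently, $g(y)=A^\circ y$, where $A\succeq0$ has rank at most $r$ and $A^\circ$ is $A$ with its diagonal set to zero.

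**Definition 1 (Gain).** The gain of a class $\mathcal F$ of predictors is
$$\Delta(\mathcal F):=\sup_{f\in\mathcal F}\ \sup_\mu\Big\{\inf_{g\text{ an FM}}\mathcal R_\mu(g)-\mathcal R_\mu(f)\Big\},$$
where $\mu$ ranges over all laws on $[-1,1]^I$.

### 2.2 The EFA model

An EFA with width $D$, depth $L$, and $M$ heads computes $f_i(y)$ as follows.

1. Form the tokens $x_j=\mathrm{emb}(\tau_j,y_j)\in\mathbb R^D$ for $j\ne i$, and $x_i=\mathrm{emb}(\tau_i,\texttt{[MASK]})$.
2. For $l=1,\dots,L$, let $X=(x_1,\dots,x_I)$ and replace every $x_j$ by $T_l(x_j;X)$, where
$$T_l(x;X):=\Psi_l\Bigg(x+\sum_{m=1}^M V_{lm}\frac{\sum_k e^{\langle x,W_{lm}x_k\rangle}x_k}{\sum_k e^{\langle x,W_{lm}x_k\rangle}}\Bigg).$$
3. Return $f_i(y)=\lambda(x_i)$.

Here $W_{lm}$ is the scaled product of the query and key matrices. The map $\Psi_l$ collects the feed-forward and normalization steps. We call $\mathrm{emb}$, $\Psi_l$, and $\lambda$ the *tokenwise maps*. Fix $B\ge2$, and let $\mathbb B$ be the Euclidean ball of radius $B$ in $\mathbb R^D$.

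**Assumption 1 (Bounded norms).** The maps $\mathrm{emb}$ and $\Psi_l$ take values in $\mathbb B$, and $\lambda$ takes values in $[-1,1]$. The maps $\Psi_l$ and $\lambda$, and each map $\mathrm{emb}(\tau,\cdot)$ on $[-1,1]$, are $B$-Lipschitz. Moreover, $\|W_{lm}\|_{\rm op}\le B$ and $\sum_m\|V_{lm}\|_{\rm op}\le B$.

**Remark 1 (What is unrestricted).** Assumption 1 places no limit on the width, the number of heads, or the number of parameters. It requires no regularity in $\tau$, so it allows a separate learned embedding for every site.

## 3 The gain of EFA at arbitrary width

In this section, we give a converse to the inclusion of FMs in EFA and then show that it is sharp. The proofs are in Appendices C and D.

**Theorem 1 (Lower bound on the loss of EFA).** *Let $f$ be an EFA of depth $L$ that satisfies Assumption 1. For every integer $r\ge2$, there is an FM $g$ of rank at most $r$ such that*
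$$\ell(f;y)\ \ge\ \ell(g;y)-C^L\Big(\frac1{\sqrt{\log r}}+\frac rI\Big)\qquad\text{for all }y\in[-1,1]^I.$$
*The constant $C$ depends only on $B$.*

The FM depends on the network but not on the data. For a fixed tolerance and large $I$, its rank need not grow with $I$ or with the width.

**Theorem 2 (A matching example).** *For all sufficiently large $I$, there are a law $\mu$ on $[-1,1]^I$ and a one-layer, one-head EFA $f$ of width $O(\log I)$, satisfying Assumption 1 with $B=2$, such that*
$$\mathcal R_\mu(f)\le\mathcal R_\mu(g)-\frac c{\sqrt{\log I}}\qquad\text{for every affine predictor }g.$$
*Here $c>0$ is an absolute constant.*

**Corollary 1 (Sharp gain and critical depth).** *Let $\mathcal F_{B,L}$ consist of all EFAs of depth $L$ that satisfy Assumption 1. For fixed $B\ge2$ and $L\ge1$, we have $\Delta(\mathcal F_{B,L})=\Theta(1/\sqrt{\log I})$. For fixed $B\ge2$, the least depth at which $\Delta(\mathcal F_{B,L})\ge1/2$ is $\Theta(\log\log I)$.*

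**Remark 2 (Low sensitivity is not the explanation).** Theorem 1 needs more than the familiar fact that one token has influence $O(1/I)$. Index the sites by the nonzero $v\in\mathbb F_2^t$, and let $y_v=(-1)^{\langle v,\omega\rangle}$ with $\omega$ uniform. Distinct data vectors differ in more than half of their coordinates. By Lipschitz extension in the $\ell_1$ metric, some predictor with influences $O(1/I)$ has zero risk. Every affine predictor has risk at least one, because the coordinates are centered and uncorrelated.

## 4 The gain of EFA on spatial data

In this section, the attributes are locations $\tau_i\in[0,1]^d$ and the width is fixed. We state the assumptions in Section 4.1 and the results in Section 4.2.

### 4.1 Assumptions

Call a function *$K$-DC* if it is a difference of two convex $K$-Lipschitz functions.

**Assumption 2 (Regularity of the tokenwise maps).** Each coordinate of $\mathrm{emb}(\cdot,\texttt{[MASK]})$ is $B'$-DC on $[0,1]^d$. The map $\lambda$ and each coordinate of $\Psi_l$ are $B'$-DC on the ball of radius $B+B^5$, which contains their inputs.

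ReLU feed-forward blocks with bounded operator norms have this property: split the output weights by sign. So do maps with bounded first and second derivatives, and compositions of boundedly many such maps (Appendix E).

**Assumption 3 (Well-spaced sites).** For some fixed $c_0>0$, we have $\|\tau_i-\tau_j\|\ge c_0I^{-1/d}$ whenever $i\ne j$.

### 4.2 Theoretical results

Define
$$\rho_d(I):=\begin{cases}I^{-3/(d+3)},&d=1,2,\\ I^{-1/2}\log I,&d=3,\\ I^{-2/(d+1)},&d\ge4.\end{cases}$$
The next two results are proved in Appendices E and F.

**Theorem 3 (One FM competes with every EFA).** *Let the sites lie in $[0,1]^d$, and suppose Assumption 3 holds if $d\ge4$. There is an FM $g$, depending only on the sites, such that every EFA $f$ of width $D$ and depth $L$ that satisfies Assumptions 1 and 2 obeys*
$$\ell(f;y)\ \ge\ \ell(g;y)-C^L\rho_d(I)\qquad\text{for all }y\in[-1,1]^I.$$
*The constant $C$ depends only on $B,B',D,d$, and on $c_0$ if $d\ge4$.*

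**Theorem 4 (A matching example for every well-spaced design).** *Fix $d$ and $c_0$. For all sufficiently large $I$ and all sites satisfying Assumption 3, there are a law $\mu$ on $[-1,1]^I$ and a one-layer EFA $f$, with $d+2$ heads and width $4(d+2)$, such that*
$$\mathcal R_\mu(f)\le\mathcal R_\mu(g)-c\,\rho_d(I)\qquad\text{for every affine predictor }g.$$
*The tokenwise maps of $f$ are ReLU networks, and $f$ satisfies Assumptions 1 and 2. The bounds on the sizes and weights of these networks, and the constants $B$, $B'$, and $c>0$, depend only on $d$ and $c_0$.*

For well-spaced sites on a map, the largest possible gain therefore has order $I^{-3/5}$.

**Remark 3 (ReLU attention and the excess loss guarantee).** Theorems 3 and 4 also hold when each head computes $I^{-1}\sum_k\langle x,Wx_k\rangle_+Vx_k$, as in Bai et al. (2023). The proofs indicate the changes. Theorem 3 therefore covers the class used in the generalization guarantee of Wibisono and Wang (2025, Theorem 2). For a fixed architecture, that guarantee places the trained EFA within $O(F^{-1/2})$ of the best network after $F$ samples. Under the conditions of Theorem 3, an untrained FM has risk at most $O(\rho_d(I))$ above the same benchmark.

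## 5 Other exponential families

Consider a one-parameter natural exponential family with log-partition function $\psi$ and canonical link $\kappa=(\psi')^{-1}$. Rescale it so that $\pm1$ are possible outcomes, and continue to assume $y\in[-1,1]^I$. Natural parameters $\eta_i$ incur the loss $I^{-1}\sum_i(\psi(\eta_i)-y_i\eta_i)$.

Let $\mathcal M\subset[-1,1]$ be a nondegenerate compact interval inside the open range of means, and let $\Pi$ denote projection onto $\mathcal M$. An EFA with values in $\mathcal M$ uses $\eta_i=\kappa(f_i(y))$. The following result is proved in Appendix G.

**Proposition 1 (A persistent gain comes from the link).** *Fix the family, $\mathcal M$, $B$, and $L$.*

*(a) For each such EFA satisfying Assumption 1, there is an FM $g$ for which the loss of $\eta_i=\kappa(\Pi g_i(y))$ exceeds the loss of the EFA by at most $o(1)$ as $I\to\infty$. The bound is uniform in $y$ and in the network.*

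*(b) Suppose the family is not a Gaussian location family. For all large $I$, there are a law on $\{\pm1\}^I$ and a one-layer EFA satisfying Assumption 1 whose risk is smaller, by a constant $c>0$, than that of every predictor with affine natural parameters.*

## 6 Discussion

Under our assumptions, the inclusion of FMs in EFA can be strengthened to a separation in squared loss, and the rates above are the largest such separations. A gain that persists as sites are added requires the depth, the norms, or the Lipschitz constants to grow.

The results have limits. The constants are large, so they do not conflict with the gains observed on 44 cities. The competing FMs have unrestricted embeddings, and the one in Theorem 3 may have rank as large as $I$. The examples are worst-case bounded laws and do not have Gaussian conditionals. We do not treat sites that change between samples, and the sharp rate for irregular sites remains open when $d\ge4$.

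# Supplementary Material

## A Related work

**Attention versus linear prediction.** Linear models are often competitive with deep networks in recommendation (Steck, 2019) and forecasting (Zeng et al., 2023). The closest theorem we know is due to Zhou et al. (2025), who show that linear self-attention cannot beat linear forecasting on autoregressive data. There the optimal predictor is itself linear. Our bounds cover deep softmax networks and arbitrary bounded laws, including laws whose optimal predictor is highly nonlinear.

**Linear estimation of ReLU functions.** Parhi and Nowak (2023) prove a lower bound of order $I^{-3/(d+3)}$ for linear estimators of shallow ReLU functions under independent Gaussian noise. They use ridgelet analysis (see Candès, 2003). That exponent, and the use of ridge functions as hard instances, come from this line of work. Our problem differs because the network must recover the ridge from its context and the noise may be dependent. For $d\ge3$, our rate is strictly larger. Rakhlin et al. (2017) study a related gap between well-specified and misspecified regression.

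**Techniques.** Udell and Townsend (2019) show that smooth latent variable models produce nearly low-rank matrices. Kernel features for attention appear in Choromanski et al. (2021), and Lipschitz estimates in Castin et al. (2024). Using Gaussian width to measure mean-field structure follows Eldan (2018). The composition rule in Appendix E is Hartman's (1959), and the sine transform in Appendix F is Krivine's (1979).

## B Two lemmas

The first lemma converts a ridge regression into an FM.

**Lemma 1 (Deleting the diagonal).** *Let $\mathcal V\subset\mathbb R^I$ be a subspace and $\Phi$ a matrix with $I$ rows. There is a matrix $A\succeq0$ such that, for all $y\in[-1,1]^I$ and all $u=v+\Phi a$ with $v\in\mathcal V$,*
$$\|y-A^\circ y\|^2\le\|y-u\|^2+\|a\|^2+(4+2\|u\|_\infty)\big(\dim\mathcal V+\|\Phi\|_F^2\big).$$
*If $\Phi=0$, then $A$ has rank $\dim\mathcal V$.*

*Proof.* Let $P$ be the orthogonal projection onto $\mathcal V$, let $\tilde\Phi=\Phi-P\Phi$, and put
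$$A=P+\tilde\Phi(\tilde\Phi^\top\tilde\Phi+\mathrm{Id})^{-1}\tilde\Phi^\top.$$
Then $0\preceq A\preceq\mathrm{Id}$ and $\operatorname{tr}A\le\dim\mathcal V+\|\Phi\|_F^2$. The vector $Ay$ is the first component of the orthogonal projection of $(y,0)$ onto the subspace of all pairs $(v+\Phi a,a)$. Pythagoras' theorem gives
$$\|y-Ay\|^2+\|u-Ay\|^2\le\|y-u\|^2+\|a\|^2.$$

Set $s_i=A_{ii}y_i$, so that $y-A^\circ y=y-Ay+s$. Then
$$\begin{aligned}\|y-A^\circ y\|^2&=\|y-Ay\|^2+2\langle s,u-Ay\rangle+2\langle s,y-u\rangle+\|s\|^2\\&\le\|y-Ay\|^2+\|u-Ay\|^2+2\langle s,y-u\rangle+2\|s\|^2.\end{aligned}$$
Finally, $\langle s,y-u\rangle\le(1+\|u\|_\infty)\operatorname{tr}A$ and $\|s\|^2\le\operatorname{tr}A$. ∎

In the rest of this appendix and in Appendix C, $C$ denotes constants depending only on $B$.

**Summaries.** Let $\phi(x)=(x^{\otimes n}/\sqrt{n!})_{n\ge0}$, so that $\langle\phi(x),\phi(x')\rangle=e^{\langle x,x'\rangle}$. On a ball of radius $R$, we have $\|x^{\otimes n}-x'^{\otimes n}\|\le nR^{n-1}\|x-x'\|$. Hence $\phi$ is bounded and Lipschitz there, with constants independent of the dimension. Define the Hilbert-space vectors
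$$\Gamma_l(x):=\Big(\|V_{lm}\|_{\rm op}^{1/2}\,\phi(W_{lm}x)\otimes(1,x)\Big)_{m\le M},\qquad S_l(X):=\frac1I\sum_k\Gamma_l(x_k).$$
Since $\sum_m\|V_{lm}\|_{\rm op}\le B$, the map $\Gamma_l$ is bounded by $C$ and $C$-Lipschitz on $\mathbb B$.

Let $Z_m(X)=I^{-1}\sum_k\phi(W_{lm}x_k)\otimes(1,x_k)$. Contracting $Z_m(X)$ with $\phi(x)$ gives the denominator and numerator of head $m$, both divided by $I$. This denominator is at least $e^{-B^3}$. The ratio therefore changes by at most $C(\|x-x'\|+\|Z_m(X)-Z_m(X')\|)$ between $(x,X)$ and $(x',X')$. Multiplying by $\|V_{lm}\|_{\rm op}$, summing over $m$, and using Cauchy–Schwarz gives
$$\|T_l(x;X)-T_l(x';X')\|\le C\big(\|x-x'\|+\|S_l(X)-S_l(X')\|\big)\tag{1}$$
for all tokens in $\mathbb B$.

**Frozen contexts.** Let $\mathbf t=(t^1,\dots,t^L)$ with each $t^l\in[-1,1]^I$. Set $\gamma_0=\mathrm{emb}$, and define recursively
$$X_l(t):=\big(\gamma_{l-1}(\tau_j,t_j)\big)_{j\le I},\qquad\gamma_l(\tau,s):=T_l\big(\gamma_{l-1}(\tau,s);X_l(t^l)\big).$$
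The map $X_l(\cdot)$ depends only on $t^1,\dots,t^{l-1}$. Put $U_{\mathbf t}(\tau):=\lambda(\gamma_L(\tau,\texttt{[MASK]}))$.

**Lemma 2 (Freezing the context).** *Under Assumption 1, suppose $\|S_l(X_l(y))-S_l(X_l(t^l))\|\le\epsilon$ for every $l$. Then $|f_i(y)-U_{\mathbf t}(\tau_i)|\le C^L(\epsilon+1/I)$ for every $i$.*

*Proof.* Fix $i$, and let $\tilde y$ be $y$ with entry $i$ masked. Let $e_l$ be the maximum over $j$ of the distance between the true token $j$ after layer $l$ and $\gamma_l(\tau_j,\tilde y_j)$. Then $e_0=0$.

The true summary entering layer $l$ is within $Ce_{l-1}+C/I$ of $S_l(X_l(y))$, where the second term accounts for token $i$. By (1), $e_l\le C(e_{l-1}+\epsilon+1/I)$. Iterate this bound and apply the Lipschitz map $\lambda$. ∎

## C Proof of Theorem 1

*Proof.* We use Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18). If $z_1,\dots,z_N$ are $\epsilon$-separated points of a Euclidean space and $\xi$ is standard Gaussian, then $\mathbb E\max_p\langle\xi,z_p\rangle\ge c\epsilon\sqrt{\log N}$ for an absolute $c>0$.

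Fix $t^1,\dots,t^{l-1}$. By (1), each curve $\beta_j(s)=\Gamma_l(\gamma_{l-1}(\tau_j,s))$, for $s\in[-1,1]$, has length at most $C^l$. For any $s_1<\dots<s_n$,
$$\mathbb E\max_p\langle\xi,\beta_j(s_p)\rangle\le\mathbb E\langle\xi,\beta_j(s_1)\rangle+\sum_{p<n}\mathbb E\big|\langle\xi,\beta_j(s_{p+1})-\beta_j(s_p)\rangle\big|\le C^l.$$
Only finitely many vectors are involved, so $\xi$ can be taken in their span.

Now $S_l(X_l(t))=I^{-1}\sum_j\beta_j(t_j)$, and a maximum of averages is at most the average of the maxima. By Sudakov's inequality, an $\epsilon$-separated family of these summaries has at most $\exp(C^l/\epsilon^2)$ members. A maximal such family is an $\epsilon$-net.

Choose $t^1$ from such a net, then $t^2$ from the net belonging to $t^1$, and so on. This produces at most $\exp(C_1^L/\epsilon^2)$ sequences $\mathbf t$, where $C_1$ depends only on $B$. Every $y$ satisfies the hypothesis of Lemma 2 for one of them. Call the vectors $u=(U_{\mathbf t}(\tau_i))_i\in[-1,1]^I$ *templates*. We have shown that
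$$\min_{u\text{ a template}}\|f(y)-u\|_\infty\le C^L(\epsilon+1/I)\qquad\text{for all }y.\tag{2}$$

Take $\epsilon^2=C_1^L/\log r$, so that there are at most $r$ templates. Apply Lemma 1 to their span, with $\Phi=0$. For every template $u$,
$$\ell(g;y)\le\frac{\|y-u\|^2}I+\frac{6r}I\le\ell(f;y)+4\|f(y)-u\|_\infty+\frac{6r}I.$$
The theorem follows from (2). ∎

## D Proofs of Theorem 2 and Corollary 1

Both of our examples use the following fact. If the $y_i$ are centered and pairwise uncorrelated, then $\mathbb E\,y_ig_i(y)=0$ for every affine predictor $g$. Therefore
$$\mathcal R_\mu(g)-\mathcal R_\mu(f)\ \ge\ \frac1I\sum_i\mathbb E\big[2y_if_i-f_i^2\big].\tag{3}$$

*Proof of Theorem 2.* **The data.** Let $t=\lceil\log_2I\rceil$ and $k=6t$, and assume $I\ge2k$. The Gilbert–Varshamov bound provides at least $e^{k/8}\ge2^t$ words in $\{0,1\}^k$ at mutual Hamming distance at least $k/4$. Label $2^t$ of them $z(\omega)$, for $\omega\in\mathbb F_2^t$.

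Choose disjoint groups $\mathcal G_1,\dots,\mathcal G_k$ of $n=\lfloor I/(2k)\rfloor$ sites each. Let $\mathcal G_0$ contain the remaining sites, of which there are at least $I/2$. Give the sites of $\mathcal G_0$ distinct nonzero labels $v_i\in\mathbb F_2^t$, and set $v_j=0$ elsewhere. With $\omega$ uniform and independent uniform signs $\varepsilon_j$, put
$$y_i=(-1)^{\langle v_i,\omega\rangle}\quad(i\in\mathcal G_0),\qquad y_j=\varepsilon_jz(\omega)_a\quad(j\in\mathcal G_a,\ a\ge1).$$
These coordinates are centered and pairwise uncorrelated.

**The network.** Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and let $e_0=0$. For $j\in\mathcal G_a$, set
$$\mathrm{emb}(\tau_j,y)=\big(z(v_j)/\sqrt k,\ |y|e_a,\ 0\big)\in\mathbb R^{3k}.$$
Embed the mask as $y=0$. Take $W=0$, let $V$ move the second block to the third, and let $\Psi_1$ be projection onto $\mathbb B$. This projection is never active.

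A masked site $i\in\mathcal G_0$ ends in the state $(z(v_i)/\sqrt k,\,0,\,(n/I)z(\omega))$. Any other masked site ends with first block $z(0)/\sqrt k$. Since $n/I\ge1/(4k)$, the states of the first kind are separated from each other, and from those of the second kind, by at least $2\epsilon$, where $\epsilon=1/(16\sqrt k)$.

Define $\lambda=\epsilon(-1)^{\langle v_i,\omega\rangle}$ on states of the first kind and $\lambda=0$ on states of the second kind. This function is 1-Lipschitz. By McShane's theorem and truncation, it extends to a 1-Lipschitz function $\mathbb R^{3k}\to[-1,1]$. The right side of (3) is at least $(2\epsilon-\epsilon^2)/2\ge1/(32\sqrt k)$. ∎

*Proof of Corollary 1.* Theorem 1 with $r=\lceil\sqrt I\rceil$ gives $\Delta(\mathcal F_{B,L})\le C^L/\sqrt{\log I}$. Theorem 2, padded with layers that leave the tokens unchanged, gives the matching bound. The first inequality also shows that a gain of $1/2$ needs depth $\Omega(\log\log I)$.

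Conversely, modify the example so that $\Psi_1$ outputs $(\lambda(x),0,\dots,0)$. Add $\lceil\log_2(1/\epsilon)\rceil=O(\log\log I)$ layers with $V=0$. Each doubles the first coordinate and clips it to $[-1,1]$. Reading that coordinate returns $y_i$ on $\mathcal G_0$ and zero elsewhere, so the right side of (3) is at least $1/2$. ∎

## E Proof of Theorem 3

*Proof.* Constants may now depend on $B,B',D,d,c_0$. Fix $y$, and let $U=U_{(y,\dots,y)}$. Lemma 2 gives
$$|f_i(y)-U(\tau_i)|\le C^L/I.\tag{4}$$
We use the fact that a convex Lipschitz function on a convex set extends to the whole space with the same properties and constant.

**Step 1: $U$ is $\Lambda$-DC with $\Lambda=C^L$.** Let $F$ be convex and $K$-Lipschitz on $\mathbb R^D$. Let $u_k=p_k-q_k$, where $p_k$ and $q_k$ are convex and $K'$-Lipschitz. The function $F$ is a supremum of affine functions whose slopes satisfy $|\alpha_k|\le K$. Hence $F(u)+K\sum_k(p_k+q_k)$ is a supremum of the convex functions
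$$\alpha_0+\sum_k\big[(K+\alpha_k)p_k+(K-\alpha_k)q_k\big].$$
It follows that $F(u)$ is $4DKK'$-DC. Composing with a $K$-DC function therefore multiplies the DC constant by at most $8DK$.

For a fixed context, the first and second derivatives of an attention head with respect to $x$ are second and third central moments of bounded vectors under the softmax weights. They are bounded by $C$, uniformly in the context and in $I$. Adding and subtracting $C\|x\|^2$ shows that every coordinate of the argument of $\Psi_l$ is $C$-DC in $x\in\mathbb B$. The claim follows from Assumption 2 after $2L+1$ compositions.

**Step 2: Piecewise affine approximation.** Partition $[0,1]^d$ into dyadic cubes $Q$ of side $\eta=2^{-\nu}$. We claim that there is a function $U_\nu$, affine on each $Q$, whose errors $\delta_Q=\sup_Q|U-U_\nu|$ satisfy
$$\delta_Q\le C\Lambda\eta,\qquad\sum_Q\delta_Q\le C\Lambda\eta^{2-d}.\tag{5}$$

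It suffices to treat a convex $\Lambda$-Lipschitz function $F$ on $\mathbb R^d$. Use a supporting affine function at the center $x$ of $Q$. The first bound is immediate. The error is convex and nonnegative, and $Q$ lies in the convex hull of the points $x\pm d\eta e_a$. Therefore
$$\delta_Q\le\sum_{a=1}^d\big[F(x+d\eta e_a)-2F(x)+F(x-d\eta e_a)\big].$$
Along a row of cubes in direction $a$, the $a$-th terms telescope to at most $2d$ first differences, each at most $\Lambda d\eta$ in absolute value. There are $\eta^{1-d}$ rows in each direction. This proves (5).

**Step 3: The factor model.** Let $\Phi_\nu$ be the matrix that evaluates, at the sites, the features $1_Q(\tau)$ and $1_Q(\tau)(\tau-x_Q)/\eta$ of all cubes at level $\nu$. Here $x_Q$ is the center of $Q$. Then $\|\Phi_\nu\|_F^2\le(d+1)I$.

On a cube $Q$ with parent $Q'$, the function $U_\nu-U_{\nu-1}$ is affine and bounded by $\delta_Q+\delta_{Q'}$. Its coefficients in these features are at most twice that bound. By (5), its vector of values at the sites is $\Phi_\nu a_\nu$, with $\|a_\nu\|^2\le C\Lambda^22^{\nu(d-3)}$.

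Fix levels $\nu_0\le\nu_1$, and set $\theta_\nu^2=I^{-1/2}2^{\nu(d-3)/2}$. Apply Lemma 1 with
$$\mathcal V=\operatorname{range}\Phi_{\nu_0},\qquad\Phi=[\theta_\nu\Phi_\nu]_{\nu_0<\nu\le\nu_1},\qquad a=(a_\nu/\theta_\nu)_\nu,\qquad u_i=U_{\nu_1}(\tau_i).$$
The resulting FM depends only on the sites. Let $n_Q$ be the number of sites in $Q$. Using $\|u\|_\infty\le C\Lambda$ and (4), we obtain
$$\ell(g;y)-\ell(f;y)\le C^L\Bigg[\frac{2^{\nu_0d}}I+\frac1{\sqrt I}\sum_{\nu_0<\nu\le\nu_1}2^{\nu(d-3)/2}+\frac1I\sum_{Q\text{ at level }\nu_1}n_Q\delta_Q\Bigg].$$

Take $\nu_0=\lfloor(\log_2I)/(d+3)\rfloor$. The first term is then at most $I^{-3/(d+3)}\le C\rho_d(I)$.

If $d\le3$, take $\nu_1=\lfloor\log_2I\rfloor$. The second term is $O(\rho_d(I))$, and the third is at most $C\Lambda/I$ by the first part of (5).

If $d\ge4$, take $\nu_1=\lfloor(\log_2I)/(d+1)\rfloor$. The second term is $O(I^{-2/(d+1)})$. Assumption 3 and a volume comparison give $n_Q\le CI2^{-\nu_1d}$. By the second part of (5), the third term is at most $C\Lambda2^{-2\nu_1}\le C\Lambda I^{-2/(d+1)}$.

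**ReLU attention.** In this case, (1) holds with $I^{-1}\sum_k\|x_k-x_k'\|$ in place of the distance between summaries. The induction in Lemma 2 then gives (4). In Step 1, each coordinate of a head is a signed average of convex functions of $x$ with bounded Lipschitz constants, and so is DC. The remaining steps are unchanged. The norm clipping used by Wibisono and Wang (2025) satisfies Assumption 2, because it is a smooth function of $x$ and of the convex function $\max(R,\|x\|)$. ∎

## F Proof of Theorem 4

*Proof.* Constants depend only on $d$ and $c_0$. Put $k=d+2$ and $b_0=\sqrt d+1$. For $t\ge0$, write $\mathrm{clip}(x,t)=\max(-t,\min(t,x))$.

**Step 1: Groups of sites.** Sort the sites by their first coordinate, and form $2k+1$ consecutive blocks of $n=\lfloor I/(2k+1)\rfloor$ sites. Call the odd-numbered blocks $\mathcal G_0,\dots,\mathcal G_k$.

By Assumption 3, a slab of width $\eta$ contains at most $C(\eta+I^{-1/d})I$ sites. For large $I$, the discarded blocks therefore separate the retained ones by gaps of at least a positive constant. Choose trapezoidal functions $\pi_a(\tau)\in[0,1]$ of the first coordinate, with bounded slopes, that equal one on $\mathcal G_a$ and zero on the other retained blocks.

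**Step 2: The message.** Independently draw $w$ uniformly from the unit sphere of $\mathbb R^d$, $b$ uniformly from $[-b_0,b_0]$, and a uniform sign $s$. Let $z=(w,b/b_0,s)\in[-1,1]^k$. With independent uniform signs $\varepsilon_j$, set
$$y_j=\varepsilon_j(3+z_a)/4\qquad(j\in\mathcal G_a,\ 1\le a\le k).$$
Set $y_j=0$ outside the retained blocks. The responses in $\mathcal G_0$ are defined in Step 5.

**Step 3: The network.** Let $\beta$ be a fixed piecewise linear function with $\beta(0)=0$ and $\beta(y)=4|y|-3$ for $1/2\le|y|\le1$. Let $v_a(\tau,y)=\mathrm{clip}(\beta(y),\pi_a(\tau))$, and embed the mask as $y=0$. Then $v_a$ equals $z_a$ at unmasked sites of $\mathcal G_a$ and zero at every other site.

Let $q_a(\tau)$ be the $a$-th coordinate of $\tau$ for $a\le d$, and let $q_a=0$ for $a>d$. The embedding lists $(q_a,\pi_a,v_a,0)$ for $a=1,\dots,k$. Head $a$ uses the score $q_a(\tau_i)\pi_a(\tau_j)$ and writes the weighted average of $v_a$ into its empty coordinate $o_a$. At the masked site $i$,
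$$o_a=\frac{|\mathcal G_a\setminus\{i\}|}n\,z_a\,\sigma_a(q_a(\tau_i)),\qquad\sigma_a(q):=\frac{ne^q}{\sum_je^{q\pi_a(\tau_j)}}.$$

On $[0,1]$ we have $n/I\le\sigma_a\le1$, with $\sigma_a(0)=n/I$. Since $\pi_a$ vanishes on $\mathcal G_0$, we also have $(\log\sigma_a)'\ge n/(eI)$. The points $p_i=(\sigma_a(q_a(\tau_i)))_{a\le d}\in[0,1]^d$ are thus $\delta$-separated, where $\delta=c'I^{-1/d}$ and $0<c'\le1$. For ReLU attention, take $q_a=1$ for $a>d$. The formula for $o_a$ then holds with $\sigma_a(q)=nq/I$, and the $p_i$ are again separated.

Let $\Psi_1$ clip each coordinate to $[-1,1]$, which has no effect here. For a width $h\in(0,1]$ chosen below, let $H(t)=(h-|t|)_+$ and
$$\lambda=\mathrm{clip}\Big(\frac Ino_{d+2},\ H\Big(\sum_{a\le d}o_a-\frac{b_0I}no_{d+1}\Big)\Big).$$
All tokenwise maps are ReLU networks of bounded size and weights, so Assumptions 1 and 2 hold.

Every $f_i$ is a function of $z$ alone, and
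$$f_i=s\,H(\langle w,p_i\rangle-b)\quad(i\in\mathcal G_0),\qquad\mathbb Ef_i^2\le h^3\quad(\text{all }i).\tag{6}$$
For the second claim, condition on $w$. The argument of $H$ is affine in $b$, with slope at least $1/2$ in absolute value, and $\int H^2=2h^3/3$.

**Step 4: A signal with small covariance.** Let $N=I^{1/(d+1)}$ and
$$\varphi(t)=\frac{c_1}{\sqrt I}\int_0^N\xi^{(d-1)/2}\cos(\xi t)\,d\xi.$$
Then $|\varphi|\le c_1$, and its Fourier transform is $\hat\varphi(\xi)=\pi c_1I^{-1/2}|\xi|^{(d-1)/2}1\{|\xi|\le N\}$.

For $i\in\mathcal G_0$, let $m_i=\varphi(\langle w,p_i\rangle-b)$, and put $\Sigma=\mathbb E\,mm^\top$. Extend the integral over $b$ to $\mathbb R$, apply Plancherel's theorem, and use the polar coordinates $\omega=\xi w$. For every real vector $\alpha$, this gives
$$\alpha^\top\Sigma\alpha\le\frac{Cc_1^2}I\int_{\|\omega\|\le N}\Big|\sum_j\alpha_je^{\mathrm i\langle\omega,p_j\rangle}\Big|^2d\omega.$$

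Let $\chi$ be the uniform probability density on the centered ball of radius $\delta/2$. Since $N\le1/\delta$, we have $\hat\chi\ge\cos(1/2)$ on the domain of integration. The translates $\chi(\cdot-p_j)$ have essentially disjoint supports. By Plancherel's theorem again, the integral is at most
$$C\|\chi\|_2^2\|\alpha\|^2\le C\delta^{-d}\|\alpha\|^2\le CI\|\alpha\|^2.$$
Fix $c_1\le1/2$ small enough that $\|\Sigma\|_{\rm op}\le1/10$.

**Step 5: Cancelling the covariance.** Both $\Sigma$ and its diagonal part are positive semidefinite with norm at most $1/10$. Hence $\|\Sigma^\circ\|_{\rm op}\le1/10$. Let $K=\mathrm{Id}-\sin[2\pi\Sigma^\circ]$, where the sine is applied entrywise. The operator norm is submultiplicative for entrywise products, so
$$\|\sin[2\pi\Sigma^\circ]\|_{\rm op}\le\sinh(\pi/5)<1.$$
Thus $K$ is a correlation matrix.

Draw $Z\sim\mathcal N(0,K)$ independently of everything else, and set
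$$y_i=s\,m_i+\tfrac12\operatorname{sign}(Z_i)\in[-1,1]\qquad(i\in\mathcal G_0).$$
The identity $\mathbb E[\operatorname{sign}Z_i\operatorname{sign}Z_j]=(2/\pi)\arcsin K_{ij}$ gives $\mathbb E\,y_iy_j=\Sigma_{ij}-\Sigma_{ij}=0$ for distinct $i,j\in\mathcal G_0$. Every other response is zero or carries its own independent sign. All $I$ responses are therefore centered and pairwise uncorrelated.

**Step 6: The gain.** For $i\notin\mathcal G_0$, we have $\mathbb E\,y_if_i=0$. For $i\in\mathcal G_0$, we have $\mathbb E\,y_if_i=(2b_0)^{-1}\int\varphi H$, because $|\langle w,p_i\rangle|+h\le b_0$. By (3) and (6), the gain over every affine predictor is at least $c\int\varphi H-h^3$.

Since $\int H(t)\cos(\xi t)\,dt=4\xi^{-2}\sin^2(h\xi/2)$,
$$\int\varphi H=\frac{4c_1h^{(3-d)/2}}{\sqrt I}\int_0^{hN}u^{(d-5)/2}\sin^2(u/2)\,du.$$
Take $h=c_2I^{-1/(d+3)}$, so that $hN$ grows as a power of $I$.

- If $d\le2$, the last integral is bounded below. The gain is at least $(c\,c_2^{(3-d)/2}-c_2^3)I^{-3/(d+3)}$, and the coefficient is positive for small $c_2$.
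- If $d=3$, the integral is at least $c\log I$, while $h^3=O(I^{-1/2})$.
- If $d\ge4$, the integral is at least $c(hN)^{(d-3)/2}$. Hence $\int\varphi H\ge cI^{-2/(d+1)}$, while $h^3=o(I^{-2/(d+1)})$.

In each case, the gain is at least $c\rho_d(I)$ for large $I$. ∎

## G Proof of Proposition 1

*Proof.* (a) Fix $\epsilon\in(0,1)$. By (2), for large $I$ there are at most $N=N(\epsilon,B,L)$ templates that approximate every $f(y)$ within $\epsilon$. Group the sites by rounding all their template values to a grid of mesh $\epsilon$. There are at most $p=(4/\epsilon)^N$ groups, and $f_i(y)$ varies by at most $3\epsilon$ within each.

Let $A$ average within groups, and let $g(y)=A^\circ y$. In a group of size $n$ with mean $\bar y$, we have $|g_i-\bar y|\le1/n$. The function $m\mapsto\psi(\kappa(m))-y_i\kappa(m)$ is uniformly Lipschitz on $\mathcal M$. Its sum over the group has derivative $n(m-\bar y)\kappa'(m)$, so it is minimized on $\mathcal M$ at $\Pi\bar y$. The excess loss is therefore at most $C(\epsilon+p/I)$. Let $I\to\infty$ and then $\epsilon\to0$.

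(b) Draw $m$ uniformly from $\mathcal M$. Given $m$, draw independent signs $y_i$ with mean $m$. One head with $W=0$ computes $f_i=\Pi(I^{-1}\sum_{j\ne i}y_j)$. Its risk converges to $\mathbb E[\psi(\kappa(m))-m\kappa(m)]$.

If $\eta_i$ is affine in the other responses, then $\mathbb E[\eta_i\mid m]=\alpha+\beta m$ for some $\alpha,\beta$. By conditional independence and Jensen's inequality, its risk is at least $\mathbb E[\psi(\alpha+\beta m)-m(\alpha+\beta m)]$. Since $\psi$ is convex and $\psi''$ is bounded below near $\kappa(\mathcal M)$, this exceeds the preceding limit by at least
$$c\,\mathbb E\min\big\{1,(\alpha+\beta m-\kappa(m))^2\big\}.$$
If the infimum over $\alpha,\beta$ were zero, affine functions would converge to $\kappa$ in measure, and $\kappa$ would be affine on $\mathcal M$. By analyticity, $\psi$ would then be quadratic, and the family would be a Gaussian location family. Hence the infimum is positive. ∎
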